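\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newenvironment{pf}[1]{\smallskip\noindent{\it Proof of #1:}\ }{\hspace*{\fill}$\Box$\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\bi}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{The critical dimension for inference on the global minimum variance portfolio under $m$-dependent Gaussian returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
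\maketitle

\begin{abstract}
The shrinkage test of Bodnar, Dmytriv, Parolya and Schmid for the global minimum variance portfolio (GMVP) rests on a $\sqrt n$-consistent estimator of the shrinkage intensity. For $n$ independent normal returns on $p$ assets, this estimator is available whenever $p/n\to c\in(0,1)$. We determine how much of that range survives serial dependence. The returns are stationary, Gaussian and $m$-dependent with fixed $m$, and their covariance matrix is an arbitrary positive definite matrix. The normalized spectral density of every linear combination of the returns lies in a given compact convex set $\cH$ with a strictly positive element. We give a variational formula for a critical ratio $c_*=c_*(\cH)$. If $c<c_*$, the intensity has a uniformly $\sqrt n$-consistent estimator. If $c_*<c<1$, the worst-case error of every estimator is at least $n^{-1/2+\delta}$ for some $\delta>0$. We have $c_*<1$ unless $\cH$ is a single point, and $c_*=4/5$ for the class of all $1$-dependent stationary Gaussian returns. In contrast, the hypothesis that a given portfolio is the GMVP can be tested at the rate $n^{-1/2}$ for every $c<1$. The case $c=c_*$ is left open.
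\end{abstract}

\section{Introduction}

An investor who holds a large portfolio wants to know how much risk could be removed by rebalancing it. In the framework of Markowitz (1952), the answer is the relative loss of the portfolio, that is, its excess variance over the global minimum variance portfolio (GMVP) divided by the variance of the GMVP. This quantity involves the inverse covariance matrix of the returns and has to be estimated.

When the number of assets $p$ is fixed, the sample GMVP is asymptotically normal for stationary Gaussian returns (Okhrin and Schmid (2006)). When $p/n\to c>0$, plug-in estimators need corrections. Bodnar, Parolya and Schmid (2018) shrink the sample GMVP towards a target portfolio, with an intensity that is an increasing function of the relative loss of the target. Bodnar, Dmytriv, Parolya and Schmid (2019), referred to below as BDPS, prove a central limit theorem at the rate $\sqrt n$ for the estimated intensity, for every $c\in(0,1)$. They point out two uses: a test for the weights of the GMVP, and inference on the intensity itself. Bodnar et al.\ (2021) carry this approach over to expected utility portfolios.

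Unlike the theory for fixed $p$, these results assume independent returns. The bid--ask bounce and non-synchronous trading are standard reasons to allow correlation at short lags (Roll (1984), Scholes and Williams (1977)). One might expect that such short memory only calls for a different bias correction and a different variance. We show that it also reduces the range of $c$ in which \emph{any} procedure can be $\sqrt n$-consistent.

Earlier work on dependent observations in high dimensions uses additional structure. El Karoui (2010), Rubio, Mestre and Hachem (2012) and Atanasov, Zavatone-Veth and Pehlevan (2024) consider separable models, in which all assets or covariates share one autocorrelation function. The last paper also finds an obstruction to generalized cross-validation when the noise has a different autocorrelation. Lahiry and Tieplova (2026) treat regression with independent covariates and blockwise temporal covariances. Chen, Xu and Wu (2016) assume sparsity, while the results of Zhai, Kolar and Wu (2026) on unstructured precision matrices require $p/n\to0$. On the negative side, the lower bounds of Verzelen and Gassiat (2018) and Kong and Valiant (2018) on the cost of an unknown covariance matrix concern independent observations with $p>n$; see also Lu (2026) for linear functionals in the proportional regime. We are not aware of a published result that excludes the rate $\sqrt n$ for the relative loss when $c<1$ and the memory is finite.

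This paper makes three contributions, all for stationary $m$-dependent Gaussian returns with fixed $m$. The possible autocorrelations form a known compact convex class that contains a strictly positive spectral density.
\begin{itemize}
\item Above an explicit ratio $c_*$, every estimator of the intensity loses a power of $n$ in the worst case.
\item Below $c_*$, the rate $\sqrt n$ is attained uniformly, with no restriction on the covariance matrix and with no separability. Hence $c_*$ is exact. It equals $4/5$ when all that is known is that the returns are $1$-dependent.
\item A test for the weights keeps the rate $n^{-1/2}$ for all $c<1$. The two uses of the theorem of BDPS therefore have different limits.
\end{itemize}
In array processing, the variance of the GMVP corresponds to the output power of the Capon beamformer. The results can be read in that language for real-valued, serially correlated snapshots.

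Section II introduces the model and the critical ratio. The lower bound is given in Section III.A, the matching estimator in Section III.B, and the test in Section III.C. Section IV compares $c_*$ with two familiar rules, and Section V concludes. The proofs are collected in the Appendix.

\section{The Relative Loss under Serial Dependence}

Let $X_1,\dots,X_n$ be the $p$-dimensional returns, with unknown mean $\mu$ and unknown positive definite covariance matrix $\Sigma$. Let $\hat\Sigma$ be the sample covariance matrix, and assume that $c_n=p/n\to c\in(0,1)$. For a deterministic target portfolio $b$ with $b'\bi=1$, put
\begin{equation}\label{R}
\psi=\bi'\Sigma^{-1}\bi,\qquad R_b=\psi\, b'\Sigma b-1,\qquad
\tilde\alpha_n=a_n(R_b),\quad a_n(R)=\frac{(1-c_n)R}{c_n+(1-c_n)R}.
\end{equation}
The variance of the GMVP is $1/\psi$, the relative loss is $R_b$, and $\tilde\alpha_n$ is the intensity in Theorem 2 of BDPS. We regard $\tilde\alpha_n$ as a reparametrization of $R_b$ and do not claim that it remains the best amount of shrinkage under dependence.

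Fix $m\ge0$. We write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}\cdot\,d\omega$. A \emph{normalized spectrum} is a non-negative function
\[
f(\omega)=\sum_{|j|\le m}f_je^{ij\omega},\qquad f_j=f_{-j}\in\mathbb R,\quad f_0=1 .
\]
The Fej\'er--Riesz factorization gives $f\le m+1$. A \emph{dependence class} is a compact convex set $\cH$ of normalized spectra with at least one strictly positive element.

The model $\cP(\cH)$ consists of all $m$-dependent stationary Gaussian processes in $\mathbb R^p$ with $\Sigma>0$ such that, for every $x\ne0$, the autocorrelations of $x'X_t$ are the coefficients of some $f\in\cH$. Different portfolios may have different spectra, and lead--lag effects are allowed. The setting of BDPS is $m=0$. If $\cH$ contains all normalized spectra, then $\cP(\cH)$ contains all $m$-dependent stationary Gaussian processes with $\Sigma>0$.

Let $\aff\cH$ be the affine hull of $\cH$. Its elements have integral one but may change sign. Define
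\begin{equation}\label{cstar}
v(h)=\min_{g\in\aff\cH}\int\frac{g^2}{h^2},\qquad
c_*=c_*(\cH)=\inf\{v(h):\ h\in\cH,\ h>0\}.
\end{equation}
This number has a univariate meaning. Consider one Gaussian series whose spectral density is an unknown multiple of an element of $\cH$. By the information formula of Whittle (1953), the asymptotic Cram\'er--Rao bound for its log-variance at a relative interior point $h$ is $2/(nv(h))$. Thus $nc_*$ is the number of independent observations that the series is worth in the least favourable case.

\begin{proposition}\label{prop}
(i) For every dependence class,
\[
\frac1{m+1}\le\frac{1}{\max_{h\in\cH}\int h^2}\le c_*\le1 ,
\]
and $c_*=1$ if and only if $\cH$ is a single point.

(ii) Let $m=1$, $0<\rho\le1/2$ and $\cH_\rho=\{1+2r\cos\omega:|r|\le\rho\}$. Then
\[
c_*(\cH_\rho)=\frac1{1+d-d^2},\qquad d=\max\Big\{\frac12,\sqrt{1-4\rho^2}\Big\}.
\]
In particular, $c_*=4/5$ for the class $\cH_{1/2}$, which corresponds to all $1$-dependent stationary Gaussian returns.
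\end{proposition}

\section{Limits of Inference for the GMVP in High Dimensions}

Throughout this section, $\cH$ is a fixed dependence class and $p/n\to c$. All suprema are taken over processes in $\cP(\cH)$.

\subsection{A Lower Bound above the Critical Ratio}

\begin{theorem}\label{th1}
Let $c_*<c<1$ and $R_0>0$. There is $\delta=\delta(\cH,c,R_0)>0$ such that the following holds with $\varepsilon_n=n^{-1/2+\delta}$, for every sequence of targets $b$. Every sequence of tests $\varphi_n$ satisfies
\[
\liminf_{n\to\infty}\Big(\sup_{R_b\le R_0-\varepsilon_n}\E\varphi_n+\sup_{R_b\ge R_0+\varepsilon_n}\E(1-\varphi_n)\Big)\ge1 .
\]
Every sequence of estimators $\hat\alpha_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{R_b\le 2R_0}P\big(|\hat\alpha_n-\tilde\alpha_n|\ge\varepsilon_n\big)\ge\frac12 ,
\]
and the same is true for estimators of $R_b$.
\end{theorem}

Consequently, no bias correction can extend Theorem 2 of BDPS uniformly to $1$-dependent returns when $c>4/5$.

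The least favourable processes consist of independent components with a common spectrum $h$, together with $O(\log n)$ weak dynamic factors. The factors link two known planes through a chain of $k$ hidden random planes. A rotation at one end of the chain changes $\psi$, but it is visible in the data only through the whole chain. If the factors have a small amplitude $\gamma$, each link multiplies the effect on $\psi$ by about $\gamma^2$. It multiplies the square root of the Fisher information by at most about $\gamma^2\sqrt{v(h)/c}$. When $c>v(h)$, the information decays faster than the effect, and a chain of logarithmic length produces a power of $n$.

The idea of following information along a path comes from synchronization problems (Polyanskiy and Wu (2020)). The use of a Poincar\'e inequality to bound the contraction in a Gaussian channel is as in Klartag and Ordentlich (2024). The difficulty here is that all links are observed in the same noise, while the constant per link has to be sharp.

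\subsection{An Estimator below the Critical Ratio}

BDPS estimate $\psi$ by $(1-c_n)\bi'\hat\Sigma^{-1}\bi$. We replace the scalar correction by a matrix that acts on time and is selected from the data.

Let $X=(X_1,\dots,X_n)$, and let $X_c$ be this matrix with the sample mean subtracted from each column. Put
\[
z=X_c'(X_cX_c')^{-1}\bi\in\mathbb R^n,
\]
which is proportional to the centred in-sample return of the sample GMVP. Let $P_X$ be the orthogonal projector of $\mathbb R^n$ onto the span of the rows of $X$ and the constant vector, and let $P_X^\perp=I-P_X$.

Let $\Theta$ be the cube of all pairs $\vartheta=(S,H)$ of symmetric $n\times n$ Toeplitz matrices with entries in $[-C_0,C_0]$ that vanish beyond lag $L$. Its dimension is $2L+2$. For $\vartheta\in\Theta$ define
\begin{equation}\label{Lam}
T=I-SH,\qquad \Lambda=TP_X^\perp-SP_X,\qquad \Pi=P_X^\perp\Lambda^{-1}S,\qquad
e(\vartheta)=\max_{f\in\cH}\Big|\frac1n\tr(\Pi\,\Omega_f)-1\Big| ,
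\end{equation}
where $\Omega_f=(f_{s-t})_{s,t\le n}$. Let $\hat\vartheta$ minimize $e(\vartheta)$ over the points of $\Theta$ whose entries are multiples of $1/n$ and for which $\|\Lambda^{-1}\|\le C_0$. With $T$ and $\Lambda$ evaluated at $\hat\vartheta$, put
\begin{equation}\label{est}
\hat\psi=-n\,z'\Lambda^{-1}Tz,\qquad \hat R_b=\max\{0,\ \hat\psi\, b'\hat\Sigma b-1\}.
\end{equation}
We set $\hat R_b=0$ if $\hat\Sigma$ is singular or no grid point is feasible.

The choice $S=I$, $H=c_nI$ gives the estimator of $\psi$ used by BDPS, up to the factor $n/(n-1)$. The equation $e(\vartheta)=0$ has the form of the unbiasedness constraint of Rao (1971) for variance components. The matrices $S$ and $T$ are allowed to be indefinite.

\begin{theorem}\label{th2}
Let $0<c<c_*$. There are constants $L$ and $C_0$, depending only on $\cH$ and $c$, such that
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_b\ \sup_{\cP(\cH)}
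P\Big(\sqrt n\,\Big|\log\frac{1+\hat R_b}{1+R_b}\Big|+\sqrt n\,\big|a_n(\hat R_b)-\tilde\alpha_n\big|>x\Big)=0 .
\]
\end{theorem}

Formula \eqref{cstar} involves scalar spectra only, although the autocovariance matrices in Theorem \ref{th2} need not commute. A fixed point argument (Lemma \ref{lemW}) shows that the scalar case is the worst one.

\subsection{A Test for the Weights}

We now return to the hypothesis $H_0:w_{GMVP}=r$ of BDPS, where $r'\bi=1$. It is equivalent to $R_r=0$, a value that Theorem \ref{th1} excludes.

Split the sample into three blocks of lengths $n_1=\lfloor(1+c)n/2\rfloor$ and $n_2=n_3=\lfloor(1-c)n/4\rfloor-m$, leaving out $m$ observations between consecutive blocks. Let $\hat\Sigma_1$ and $\hat\Sigma_2$ be the sample covariance matrices of the first two blocks, and form the zero-cost portfolio
\[
\hat w=\Big(\hat\Sigma_1^{-1}-\frac{\hat\Sigma_1^{-1}\bi\bi'\hat\Sigma_1^{-1}}{\bi'\hat\Sigma_1^{-1}\bi}\Big)\hat\Sigma_2\,r .
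\]
Let $\hat\varrho$ be the sample correlation of $r'X_t$ and $\hat w'X_t$ in the third block, with $\hat\varrho=0$ if it is undefined. The test $\varphi_n^*$ rejects when $\sqrt{n_3}\,\hat\varrho>\sqrt{2(m+1)}\,z_{1-\alpha}$, where $z_{1-\alpha}$ is the standard normal quantile.

\begin{theorem}\label{th3}
Let $0<c<1$ and $0<\alpha<1/2$. Then $\limsup_n\sup_{R_r=0}\E\varphi_n^*\le\alpha$. If $\sqrt n\,\epsilon_n\to\infty$, then $\inf_{R_r\ge\epsilon_n}\E\varphi_n^*\to1$.
\end{theorem}

The test is conservative, but its rate is the optimal one for independent returns (see Verzelen and Villers (2010) for the equivalent regression problem). For $c_*<c<1$, an investor can thus detect a relative loss slightly larger than $n^{-1/2}$, but cannot measure a fixed positive loss to that precision.

\section{Comparison Study}

Two simple rules suggest a range of $c$ for dependent returns. The first keeps every $(m+1)$-th observation and applies the theorem of BDPS, which requires $c<1/(m+1)$. The second replaces $n$ by the effective sample size $n/\int h^2$ of the sample variance, which follows from the formula of Bartlett (1946). The table evaluates both rules and Proposition \ref{prop}(ii) for the class $\cH_\rho$.

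\begin{center}
\begin{tabular}{l|ccccc}
bound $\rho$ on the lag-one autocorrelation & 0.1 & 0.2 & 0.3 & 0.4 & 0.5\\ \hline
thinning & 0.5 & 0.5 & 0.5 & 0.5 & 0.5\\
Bartlett's rule, $1/(1+2\rho^2)$ & 0.9804 & 0.9259 & 0.8475 & 0.7576 & 0.6667\\
critical ratio $c_*$ & 0.9806 & 0.9289 & 0.8621 & 0.8065 & 0.8000
\end{tabular}
\end{center}

Thinning gives up a large part of the attainable range. Bartlett's rule is nearly exact for weak dependence but pessimistic for strong dependence, because the sample variance does not use the knowledge that the autocorrelations vanish beyond lag one. The least favourable autocorrelation in $\cH_{1/2}$ is $\pm\sqrt3/4$, which lies strictly inside the admissible interval $[-1/2,1/2]$.

\section{Summary}

For $m$-dependent stationary Gaussian returns, uniform $\sqrt n$-estimation of the shrinkage intensity is possible for $c<c_*$ and fails by a power of $n$ for $c_*<c<1$. The full range $c<1$ of BDPS is retained only when all portfolios share one known autocorrelation function. Testing the weights at the rate $n^{-1/2}$ remains possible in the full range.

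We have not settled the case $c=c_*$ or the exact minimax exponent above $c_*$. The estimator \eqref{est} serves to prove that the threshold is attained. We have not derived its limit distribution or numerical values for its tuning constants.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Atanasov, A., Zavatone-Veth, J. A., and Pehlevan, C. (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234. arXiv:2108.06312.

Bartlett, M. S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. \emph{Suppl. J. Roy. Statist. Soc.} 8.

Bodnar, T., Dmytriv, S., Okhrin, Y., Parolya, N., and Schmid, W. (2021). Statistical inference for the expected utility portfolio in high dimensions. \emph{IEEE Trans. Signal Process.} 69. arXiv:2005.04761.

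Bodnar, T., Dmytriv, S., Parolya, N., and Schmid, W. (2019). Tests for the weights of the global minimum variance portfolio in a high-dimensional setting. \emph{IEEE Trans. Signal Process.} 67. arXiv:1710.09587.

Bodnar, T., Parolya, N., and Schmid, W. (2018). Estimation of the global minimum variance portfolio in high dimensions. \emph{European J. Oper. Res.} 266.

Brascamp, H. J., and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Chen, X., Xu, M., and Wu, W. B. (2016). Regularized estimation of linear functionals of precision matrices for high-dimensional time series. \emph{IEEE Trans. Signal Process.} 64.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. \emph{Ann. Statist.} 38.

Haagerup, U., and Thorbj{\o}rnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{red}(F_2))$ is not a group. \emph{Ann. of Math.} 162.

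Klartag, B., and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. arXiv:2406.03427.

Kong, W., and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31.

Lahiry, S., and Tieplova, D. (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Markowitz, H. (1952). Portfolio selection. \emph{J. Finance} 7.

Okhrin, Y., and Schmid, W. (2006). Distributional properties of portfolio weights. \emph{J. Econometrics} 134.

Polyanskiy, Y., and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 3.

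Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. \emph{J. Multivariate Anal.} 1.

Roll, R. (1984). A simple implicit measure of the effective bid--ask spread in an efficient market. \emph{J. Finance} 39.

Rubio, F., Mestre, X., and Hachem, W. (2012). A CLT on the SNR of diagonally loaded MVDR filters. \emph{IEEE Trans. Signal Process.} 60.

Scholes, M., and Williams, J. (1977). Estimating betas from nonsynchronous data. \emph{J. Financial Economics} 5.

Verzelen, N., and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.

Verzelen, N., and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. \emph{Ann. Statist.} 38.

Whittle, P. (1953). Estimation and information in stationary time series. \emph{Ark. Mat.} 2.

Zhai, P. S., Kolar, M., and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.
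\par}

\section*{Appendix}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. Inequalities between symmetric matrices refer to the semidefinite order, and matrix error terms to the operator norm. The constant $C$ may change from line to line. It does not depend on $n$ or on the process, and all $O_P$ terms are uniform in the process. We always take $n$ large. We use without comment that the singular values of a $q\times r$ standard Gaussian matrix, $r\le q$, lie within $\sqrt r+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$.

\begin{pf}{Proposition \ref{prop}}
(i) The lower bounds follow from $1=(\int g)^2\le\int(g/h)^2\int h^2$ and $h\le m+1$. The choice $g=h$ gives $c_*\le1$, with equality if $\cH$ is a point. Otherwise $\cH$ contains two distinct positive elements $f$ and $h$. Since $\int f/h+\int h/f>2$, we may assume that $\int f/h\neq1$. For $g=h+t(f-h)$, the derivative of $\int(g/h)^2$ at $t=0$ is then non-zero, so $v(h)<1$.

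(ii) Let $h=1+2r\cos\omega$ with $0<|r|<1/2$, and let $d=\sqrt{1-4r^2}$. Then $\int h^{-1}=d^{-1}$ and $\int h^{-2}=d^{-3}$. The elements of the affine hull are $g=h+t(1-h)$, and
\[
\int\frac{g^2}{h^2}=1+2t\,\frac{1-d}{d}+t^2\,\frac{(1-d)(1+d-d^2)}{d^3}.
\]
The minimum over $t$ is $v(h)=1/(1+d-d^2)$, which is also correct for $r=0$. The function $d-d^2$ is concave with its maximum at $1/2$, and the result follows.
\end{pf}

The proof of Theorem \ref{th1} uses two lemmas. The first bounds the information that passes through one link of the chain. It relies on the following consequence of Brascamp and Lieb (1976). If a probability density on a convex set is proportional to $e^{-\Psi}$ with $\nabla^2\Psi\ge\beta^{-2}I$, then $\mathrm{Var}(G)\le\beta^2\E|\nabla G|^2$ for smooth $G$.

\begin{lemma}\label{lemC}
Let $\cD$ and $x=(a,x^\circ)$ be random vectors, and let $\xi=\xi(\cD,x)\in L^4$ satisfy $\E[\xi|\cD]=0$. Let $\zeta$ and a standard Gaussian vector $\Xi^*$ be independent of each other and of $(\cD,x)$. Put $y=u(x,\zeta)+\Xi^*$, where $u$ is a polynomial in $x$ whose coefficients have finite moments. Let $\cE=\{\cD\in\mathcal A,\ x\in\cC\}$ with $\cC$ convex, and assume the following.
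\begin{itemize}
\item[(a)] For $\cD\in\mathcal A$, the conditional density of $x$ given $\cD$ is $e^{-\Psi}$ with $\nabla^2\Psi\ge\beta^{-2}I$ on $\cC$.
\item[(b)] At every $x\in\cC$, the derivative $\dot u$ in any direction $\dot x=(\dot a,\dot x^\circ)$ satisfies $(\E_\zeta|\dot u|^2)^{1/2}\le\sigma|\dot a|+\epsilon|\dot x|$.
\end{itemize}
Then, with $\tau=4\|\xi\|_4P(\cE^c)^{1/4}$,
\[
\big\|\E[\xi|\cD,\zeta,y]\big\|_2\le\beta(\sigma+\epsilon)\Big(\big\|\E[\xi|\cD,a]\big\|_2+\tau\Big)+\beta\epsilon\|\xi\|_2+2\tau .
\]
\end{lemma}

\begin{pf}{Lemma \ref{lemC}}
We first show that, for every $\sigma$-field $\cF$,
\begin{equation}\label{add}
\big\|\E[\xi|\cF,1_\cE]-\E[\xi|\cF]\big\|_2\le\tau .
\end{equation}
Put $\bar\xi=\xi-\E[\xi|\cF]$ and $\pi=P(\cE^c|\cF)$. Given $\cF$, the second moment of $\E[\bar\xi|\cF,1_\cE]$ equals $\E[\bar\xi1_{\cE^c}|\cF]^2/(\pi(1-\pi))$, read as zero if $\pi\in\{0,1\}$. If $\pi\le1/2$, this is at most $2\E[\bar\xi^21_{\cE^c}|\cF]$. If $\pi>1/2$, it is at most $\E[\bar\xi^2|\cF]\le2\pi\E[\bar\xi^2|\cF]$. Its expectation is therefore at most $4\|\bar\xi\|_4^2P(\cE^c)^{1/2}\le\tau^2$.

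Now let $\phi(\cD,\zeta,y)$ be bounded with $\|\phi\|_2\le1$, and put $G=\E[\phi|\cD,x]$. Differentiating the Gaussian density shows that the derivative of $G$ in the direction $\dot x$ is $\E[\phi\,\dot u'\Xi^*|\cD,x]$. By (b), for $x\in\cC$,
\[
|\nabla_xG|^2\le(\sigma+\epsilon)^2\,\E[\phi^2|\cD,x],\qquad |\nabla_{x^\circ}G|^2\le\epsilon^2\,\E[\phi^2|\cD,x].
\]
Let $G_2=G1_\cE$, $G_1=\E[G_2|\cD,a,1_\cE]$ and $G_0=\E[G_2|\cD,1_\cE]$. On $\cE$, apply the Brascamp--Lieb inequality to the law of $x$ given $\cD$ and to the law of $x^\circ$ given $(\cD,a)$. This gives
\[
\|G_1-G_0\|_2\le\|G_2-G_0\|_2\le\beta(\sigma+\epsilon),\qquad\|G_2-G_1\|_2\le\beta\epsilon .
\]
Finally,
\[
\E[\xi\phi]=\E[\xi G1_{\cE^c}]+\E[\xi G_0]+\E[\xi(G_1-G_0)]+\E[\xi(G_2-G_1)].
\]
The first term is at most $\tau$ by H\"older's inequality, and the second is at most $\tau$ by \eqref{add}. In the third, replace $\xi$ by $\E[\xi|\cD,a,1_\cE]$ and use \eqref{add} again. The fourth is at most $\beta\epsilon\|\xi\|_2$. The supremum over $\phi$ gives the claim.
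\end{pf}

We now construct the least favourable processes. Let $c>c_*$. The relative interior of $\cH$ is dense in $\cH$ and consists of positive functions. Hence there are $h$ in the relative interior and $g\in\aff\cH$ such that
\[
\kappa=g/h\quad\text{satisfies}\quad v:=\int\kappa^2<c .
\]
Put $\bar\kappa=\max|\kappa|$, $N=n+m$ and $q=p-5$. Let $K$, $\tilde K$ and $\Phi$ be the real symmetric $N\times N$ circulant matrices whose eigenvalues are the values of $\kappa$, $(\bar\kappa^2-\kappa^2)^{1/2}$ and $h^{1/2}$ at the Fourier frequencies.

Let $0<\gamma\le1$ and $1\le k\le\sqrt n$. Take independent standard Gaussian matrices $\Xi$ of size $p\times N$, $U_l$ and $\tilde U_l$ of size $N\times2$ for $0\le l\le k$, and $V_l$ of size $q\times2$ for $1\le l\le k$. Let $O_\theta$ be the planar rotation by $\theta$, and let $e_i$ be the coordinate vectors of $\mathbb R^p$. Define the $p\times2$ matrices
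\[
E_0=(e_1,e_2)O_\theta',\qquad E_l=\binom{0}{V_l/\sqrt q}\quad(1\le l\le k),\qquad E_{k+1}=(e_3,e_4),
\]
and put
\begin{equation}\label{W}
W=\Xi+\gamma\sum_{l=0}^k\Big\{E_l\,(KU_l+\tilde K\tilde U_l)'+E_{l+1}U_l'\Big\}.
\end{equation}
The expectation $\E_\theta$ averages over all these matrices, including the $V_l$. Until the end of the proof of Theorem \ref{th1}, $C$ does not depend on $\gamma$, $k$ or $\theta$.

\begin{lemma}\label{lemI}
There is a constant $C$ such that, for every sufficiently small $\gamma$, all large $n$ and every test $\varphi$,
\[
\Big|\frac{d}{d\theta}\E_\theta\varphi(W)\Big|\le C(1+\lambda^k\sqrt n),\qquad\lambda=(1+C\gamma)\,\gamma^2\sqrt{v/c}.
\]
\end{lemma}

\begin{pf}{Lemma \ref{lemI}}
\emph{Step 1: the chain.} The transpose of the first two rows of $W$ is the sum of
\[
A=\Xi_0+\gamma KU_0O_\theta
\]
and $\gamma\tilde K\tilde U_0O_\theta$, where $\Xi_0$ is standard Gaussian. The second summand is independent of everything else, and its law is free of $\theta$. We build the last $q$ rows one term at a time. Put $M_0=0$ and
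\[
M_{2l-1}=M_{2l-2}+\gamma q^{-1/2}V_l(U_{l-1}+\tilde K\tilde U_l)',\qquad
M_{2l}=M_{2l-1}+\gamma q^{-1/2}V_l(KU_l)' .
\]
Let $W_j=\Xi_1+M_j$, where $\Xi_1$ consists of the last $q$ rows of $\Xi$, and let $\cD_j=(A,W_j)$. Let $x_j$ collect $U_0$ and all matrices $U_l,\tilde U_l,V_l$ that occur in $M_j$. Its active component is $a_j$, where $a_{2l}=U_l$ and $a_{2l-1}=V_l$.

In the joint law of these variables, only the conditional density of $A$ given $U_0$ depends on $\theta$. The score is
\[
\xi=\gamma\tr\big\{(A-\gamma KU_0O_\theta)'KU_0\,\partial_\theta O_\theta\big\},\qquad\|\xi\|_4\le C\sqrt n .
\]
Multiplying every component of $x_j$ on the right by $O_\theta$ preserves $M_j$ and the law of $x_j$. Thus the law of $\cD_j$ is free of $\theta$, and $\E[\xi|\cD_j]=0$.

Put $i_j=\|\E[\xi|\cD_j,a_j]\|_2$, so that $i_0\le C\sqrt n$. Rows three and four of $W$ are $\gamma U_k'$ plus independent noise, and row five is noise. Hence $W$ is obtained from $(\cD_{2k},a_{2k})$ by a randomization free of $\theta$. The derivative in the lemma is therefore bounded by $i_{2k}$.

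\emph{Step 2: condition (a).} Write $U$, $\tilde U$ and $V$ for the matrices obtained by placing the corresponding components of $x=x_j$ side by side. Let $\cC$ be the convex set on which all three have operator norm at most $2\sqrt n$. We have $M_j(x)=\gamma q^{-1/2}V\,\ell(U,\tilde U)'$, where the linear map $\ell$ is bounded by $C$ in both the operator and the Frobenius norm. For $x\in\cC$ and any direction $\dot x$, it follows that
\begin{equation}\label{Mb}
\|M_j(x)\|\le C\sqrt n,\qquad|\dot M_j|\le C|\dot x|,\qquad\|M_j(\dot x)\|_{\rm tr}\le C\gamma n^{-1/2}|\dot x|^2 .
\end{equation}
Here $\dot M_j$ is the directional derivative and $\|\cdot\|_{\rm tr}$ is the trace norm. For a suitable constant $C_1$, the event $\cE=\{\|W_j\|\le C_1\sqrt n,\ x\in\cC\}$ has probability at least $1-Ce^{-n/C}$. Up to a constant, the negative log-density of $x$ given $\cD_j$ is
\[
\Psi(x)=\tfrac12|x|^2+\tfrac12|A-\gamma KU_0O_\theta|^2+\tfrac12|W_j-M_j(x)|^2 .
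\]
Since $M_j$ is a homogeneous quadratic function, the second derivative of $\Psi$ along $\dot x$ is, on $\cE$, at least
\[
|\dot x|^2-2\|W_j-M_j(x)\|\,\|M_j(\dot x)\|_{\rm tr}\ge(1-C\gamma)|\dot x|^2 .
\]
So (a) holds with $\beta=1+C\gamma$ when $\gamma$ is small.

\emph{Step 3: one link.} Let $j=2l-1$ and $\zeta=U_l=a_{j+1}$. The matrix $w=K\zeta(\zeta'K^2\zeta)^{-1/2}$ has two orthonormal columns. With a new standard Gaussian matrix $\Xi^*$, put
\[
y=u(x,\zeta)+\Xi^*,\qquad u(x,\zeta)=M_{j+1}w=M_j(x)w+\gamma q^{-1/2}V_l(\zeta'K^2\zeta)^{1/2}.
\]
Then
\[
W_j(I-ww')+yw'=M_{j+1}+\Xi_1(I-ww')+\Xi^*w' .
\]
Jointly with $(A,x_{j+1})$, this matrix has the law of $W_{j+1}$. Consequently, $i_{j+1}\le\|\E[\xi|\cD_j,\zeta,y]\|_2$.

At least $n/C$ eigenvalues of $K^2$ exceed $1/C$. Comparison with a $2\times2$ Wishart matrix gives $\E\|(\zeta'K^2\zeta)^{-1}\|^2\le C/n^2$. For a unit vector $t$ we have $|w't|^2\le|\zeta'Kt|^2\|(\zeta'K^2\zeta)^{-1}\|$, so the Cauchy--Schwarz inequality yields $\E ww'\le(C/n)I$. By \eqref{Mb}, $\E_\zeta|\dot M_jw|^2\le C|\dot x|^2/n$. Since $\E\zeta'K^2\zeta=(\tr K^2)I_2$, condition (b) holds with
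\[
\sigma_j=\gamma(\tr K^2/q)^{1/2}\to\gamma\sqrt{v/c},\qquad\epsilon=Cn^{-1/2}.
\]

Now let $j=2l$ and $\zeta=V_{l+1}=a_{j+1}$. Once $\zeta$ is known, the term containing $\tilde U_{l+1}$ can be added by independent randomization, so we may omit it. The preceding argument applies to the transposed matrices, with
\[
w=\zeta(\zeta'\zeta)^{-1/2},\qquad u(x,\zeta)=M_j(x)'w+\gamma q^{-1/2}U_l(\zeta'\zeta)^{1/2}.
\]
Here $\E ww'=(2/q)I$, and (b) holds with $\sigma_j=\gamma$ and $\epsilon=Cn^{-1/2}$.

\emph{Step 4: iteration.} In both cases $\tau$ is exponentially small and $\epsilon\|\xi\|_2\le C$. Lemma \ref{lemC} gives
\[
i_{j+1}\le(1+C\gamma)(\sigma_j+Cn^{-1/2})\,i_j+C .
\]
For large $n$ this implies $i_{j+2}\le\lambda i_j+C$. For small $\gamma$ we have $\lambda\le1/2$, and so $i_{2k}\le C(1+\lambda^k\sqrt n)$.
\end{pf}

\begin{pf}{Theorem \ref{th1}}
\emph{Step 1: the processes belong to the model.} Put $E=(E_0,\dots,E_{k+1})$. Let $T_0=\diag(\bar\kappa^2,1+\bar\kappa^2,\dots,1+\bar\kappa^2,1)$, and let $T_1$ be the adjacency matrix of the path $0,1,\dots,k+1$. Given the $V_l$, the covariance of the columns of $W\Phi$ is block circulant. By \eqref{W} and $h\kappa=g$, its symbol is
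\[
h(\omega)\big\{I+\gamma^2E(T_0\otimes I_2)E'\big\}+g(\omega)\,\gamma^2E(T_1\otimes I_2)E' .
\]
This is a positive definite trigonometric polynomial of degree at most $m$. Since $N=n+m$, the first $n$ columns $Z_1,\dots,Z_n$ of $W\Phi$ are distributed as a sample from the $m$-dependent stationary Gaussian process with this spectral matrix. Its covariance matrix is
\[
\Sigma_Z=I+\gamma^2E\big((T_0+T_1)\otimes I_2\big)E' .
\]
We shall take $k=O(\log n)$. The event $\mathcal G=\{\|E'E-I\|\le n^{-1/2}\log n\}$ depends only on the $V_l$ and then has probability tending to one. On $\mathcal G$, the normalized spectrum of any $x'Z_t$ is $h+t'(g-h)$ with $|t'|\le C\gamma^2$. It lies in $\cH$ for small $\gamma$, because $h$ is a relative interior point.

\emph{Step 2: the relative loss.} Let $Q=(I+\gamma^2(T_0+T_1))^{-1}$. The cofactor formula for a tridiagonal matrix and Hadamard's inequality give
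\[
|Q_{0,k+1}|=\frac{\gamma^{2(k+1)}}{\det Q^{-1}}\ge\nu^{k+2},\qquad\nu=\frac{\gamma^2}{1+\gamma^2(1+\bar\kappa^2)} .
\]
On $\mathcal G$, replacing $E$ by $E(E'E)^{-1/2}$ leaves $E_0$ and $E_{k+1}$ unchanged and changes $\Sigma_Z^{-1}$ by $O(n^{-1/2}\log n)$. For $\bar e=(e_1+e_3)/\sqrt2$ we obtain
\[
\bar e'\Sigma_Z^{-1}\bar e=\bar Q+Q_{0,k+1}\cos\theta+O(n^{-1/2}\log n),\qquad
\bar Q=\tfrac12(Q_{00}+Q_{k+1,k+1})=1+O(\gamma^2).
\]
For $\bar b=\bar e+te_5$ we have $\bar b'\bar e=1$ and $\bar b'\Sigma_Z\bar b=1+\gamma^2(1+\bar\kappa^2)/2+t^2$. If $\gamma$ is small in terms of $R_0$, there is a deterministic $t$ with $\bar Q\,\bar b'\Sigma_Z\bar b=1+R_0$.

Let $B$ be a deterministic matrix that maps $\bar e$ to $\bi$ and maps $\bar b^\perp$ bijectively onto $b^\perp$. Then $B$ is invertible and $B'b=\bar b$. On $\mathcal G$, the returns $X_t=BZ_t$ follow a law in $\cP(\cH)$ with
\begin{equation}\label{Rsep}
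R_b=R_0+\frac{1+R_0}{\bar Q}\,Q_{0,k+1}\cos\theta+O(n^{-1/2}\log n).
\end{equation}

\emph{Step 3: the choice of parameters.} As $\gamma\to0$, $\lambda/\nu\to\sqrt{v/c}<1$. Fix a small $\gamma$ with $\lambda<\nu<1$, and put
\[
k=\Big\lceil\frac{\log n}{2\log(1/\lambda)}\Big\rceil,\qquad
\delta=\frac14\Big(1-\frac{\log\nu}{\log\lambda}\Big)>0,\qquad
\theta_\pm=\frac\pi2\pm\frac1{\log n}.
\]
Then $\lambda^k\sqrt n\le1$. By Lemma \ref{lemI}, the mixture laws of the sample under $\theta_+$ and $\theta_-$ have total variation distance $O(1/\log n)$. This distance still tends to zero after conditioning on $\mathcal G$.

On the other hand, $\nu^k\ge\nu n^{-1/2+2\delta}$ and $|Q_{0,k+1}|\le C$. By \eqref{Rsep}, uniformly on $\mathcal G$, we have $R_b\to R_0$, while $(R_b-R_0)/\varepsilon_n$ tends to $+\infty$ under one of the two angles and to $-\infty$ under the other. This proves the statement on tests.

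The derivative of $a_n$ is bounded away from zero near $R_0$. The test that rejects when $\hat\alpha_n>a_n(R_0)$ can therefore err under either mixture only if $|\hat\alpha_n-\tilde\alpha_n|\ge\varepsilon_n$. Its two error probabilities sum to $1-o(1)$, which proves the statement on $\hat\alpha_n$. The argument for estimators of $R_b$ is the same.
\end{pf}

We turn to Theorem \ref{th2} and assume that $c<c_*$. For a process in $\cP(\cH)$ put
\[
\Gamma_j=\Sigma^{-1/2}\mathrm{Cov}(X_{t+j},X_t)\Sigma^{-1/2},\qquad F(\omega)=\sum_{|j|\le m}\Gamma_j\cos j\omega .
\]
Then $\|\Gamma_j\|\le1$, $F$ is symmetric, and $x'Fx\in\cH$ for every unit vector $x$. The next lemma is the only place where the value of $c_*$ is used.

\begin{lemma}\label{lemW}
There are $L>m$, $C$ and $\lambda_0<1$, depending only on $\cH$ and $c$, with the following property. For every process in $\cP(\cH)$, there are a real even trigonometric polynomial $s=\sum_{|j|\le L}s_je^{ij\omega}$ and a symmetric matrix $D$ such that $\max|s|\le C$, $|s(0)|\ge1/C$, $I/C\le D\le CI$, and
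\begin{equation}\label{stab}
\int sf=1\quad(f\in\cH),\qquad c\int s^2\,\frac{\tr(FD)}p\,F\le\lambda_0D .
\end{equation}
\end{lemma}

\begin{pf}{Lemma \ref{lemW}}
Fix a positive $h_0\in\cH$ and $\epsilon\in(0,1)$ with $c<(1-\epsilon)^2c_*$. Put $\cH^\epsilon=(1-\epsilon)\cH+\epsilon h_0\subset\cH$ and $F^\epsilon=(1-\epsilon)F+\epsilon h_0I$. For $h\in\cH^\epsilon$, let $g_h$ be the unique minimizer in \eqref{cstar}, and let $s_h=g_h/(v(h)h^2)$. These depend continuously on $h$. The normal equations of the minimization give
\[
\int s_hf=1\quad(f\in\cH),\qquad\int s_h^2h^2=\frac1{v(h)}\in\Big[1,\frac1{c_*}\Big].
\]
The values of $h$ and the eigenvalues of $F^\epsilon$ lie between positive constants. Hence so do the eigenvalues of $D_h=\int s_h^2hF^\epsilon$.

The function $\tr(F^\epsilon D_h)/\tr D_h$ is a convex combination of functions $x'F^\epsilon x$ with $|x|=1$, so it belongs to $\cH^\epsilon$. By Brouwer's theorem, there is $h\in\cH^\epsilon$ with $h=\tr(F^\epsilon D_h)/\tr D_h$. Write $D=D_h$ and $\bar d=\tr D/p$. Then
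\[
\int s_h^2\,\frac{\tr(F^\epsilon D)}p\,F^\epsilon=\bar d\,D,\qquad
\bar d^{\,2}\le\frac{\tr D^2}p=\int s_h^2h\,\frac{\tr(F^\epsilon D)}p=\frac{\bar d}{v(h)} .
\]
Thus $\bar d\le1/c_*$. Since $0\le F\le F^\epsilon/(1-\epsilon)$, \eqref{stab} holds for $s_h$ with the constant $c/((1-\epsilon)^2c_*)<1$.

A change of $s_h$ that is small in the supremum norm keeps this constant below one. The functions $s_h$ have uniformly bounded second derivatives, so we may truncate their Fourier series at a fixed $L>m$. We then add a small fixed multiple of $\pm\cos(m+1)\omega$ to ensure that $|s(0)|\ge1/C$. Neither change affects $\int sf$ for $f\in\cH$.
\end{pf}

Some further notation is needed. Let $Y$ be the $p\times n$ matrix with columns $n^{-1/2}\Sigma^{-1/2}(X_t-\mu)$. The covariance matrix of its entries has norm at most $(2m+1)/n$. By comparison with a matrix of independent entries and by Gaussian concentration, $\|Y\|$ has bounded moments and $P(\|Y\|>C)\le e^{-n/C}$. By the Gaussian Poincar\'e inequality, a $C$-Lipschitz function of $Y$ has variance $O(1/n)$.

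Let $J_j$ be the $n\times n$ matrix with entries $1\{s-t=j\}$, and write $\langle A,B\rangle=\tr(A'B)/n$. For a deterministic matrix $A$ of the appropriate size, direct computation gives
\begin{equation}\label{eta}
\E YAY'=\sum_j\langle J_j,A\rangle\Gamma_j,\qquad
\E Y'AY=\sum_j\langle\Gamma_j,A\rangle J_j,\qquad
\E YAY=\frac1n\sum_j\Gamma_jA'J_j ,
\end{equation}
where the sums run over $|j|\le m$.

Let $\iota=n^{-1/2}(1,\dots,1)'\in\mathbb R^n$, and let $\tilde Y$ be $Y$ with the row $\iota'$ appended. Then $P_X$ projects onto the row space of $\tilde Y$. For $\vartheta\in\Theta$ put
\[
\tilde B(\vartheta)=\begin{pmatrix}0&\tilde Y\\-S\tilde Y'&T\end{pmatrix}.
\]
If $\tilde Y$ has full row rank, the equation $\tilde B(\tilde x;v)=(a;y)$ is equivalent to
\begin{equation}\label{solve}
v=\tilde Y^+a+P_X^\perp w,\qquad\tilde Y'\tilde x=P_Xw,\qquad\Lambda w=y-T\tilde Y^+a .
\end{equation}
So, when the singular values of $\tilde Y$ lie between positive constants, a bound on either of $\|\tilde B^{-1}\|$ and $\|\Lambda^{-1}\|$ implies a bound on the other. Moreover, $\Pi y$ is the component $v$ of the solution with right-hand side $(0;Sy)$.

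The matrix $\Pi$ is symmetric. Indeed, for $i=1,2$, the solution for $y_i$ satisfies $\tilde Yv_i=0$ and $v_i=St_i$, where $t_i=y_i+Hv_i+\tilde Y'\tilde x_i$. Hence $y_1'v_2=t_1'St_2-v_1'Hv_2$, which is symmetric in the two indices.

To avoid singularities we use a smoothed inverse. Let $\chi$ be a smooth odd function of compact support with $\chi(x)=1/x$ on a window $[1/C',C']$. For a square matrix $B$, let $B^\flat$ be the lower left block of $\chi\left(\begin{smallmatrix}0&B\\B'&0\end{smallmatrix}\right)$. Then $B^\flat=B^{-1}$ whenever the singular values of $B$ lie in the window. Writing $\chi$ as a Fourier integral and differentiating the matrix exponential shows that $B\mapsto B^\flat$ and each of its derivatives are bounded in the operator norm, uniformly in the dimension.

We also use the theorem on the concentration of the spectrum in Bandeira, Boedihardjo and van Handel (2023, Section 2). Let $Z=A_0+\sum_ig_iA_i$, where the $A_i$ are self-adjoint $d\times d$ matrices and the $g_i$ are independent standard normal variables. Let $Z_{\rm free}=A_0\otimes1+\sum_iA_i\otimes\mathsf s_i$, where $(\mathsf s_i)$ is a free semicircular family. Put $\sigma_Z^2=\|\sum_{i\ge1}A_i^2\|$, and let $v_Z^2$ be the norm of the covariance matrix of the entries of $Z$. There is a universal constant $C$ such that, for all $x\ge0$, with probability at least $1-e^{-x^2}$,
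\begin{equation}\label{bbvh}
\mathrm{sp}(Z)\subset\mathrm{sp}(Z_{\rm free})+C\big\{(v_Z\sigma_Z)^{1/2}(\log d)^{3/4}+v_Zx\big\}[-1,1].
\end{equation}
The next proof combines this with a Fock space factorization in the spirit of Lehner (1999), and with Gaussian integration by parts as in Haagerup and Thorbj{\o}rnsen (2005).

\begin{lemma}\label{lemE}
With $s$ from Lemma \ref{lemW}, let $\vartheta_0=(S,H)$, where
\[
S=\sum_{|j|\le L}\frac{s_j}{1-|j|/n}J_j,\qquad H=\E Y'Y .
\]
Then $\|\tilde B(\vartheta_0)^{-1}\|\le C$ with probability tending to one, uniformly in the process, and $e(\vartheta_0)=O_P(n^{-1/2})$.
\end{lemma}

\begin{pf}{Lemma \ref{lemE}}
Put
\[
\cY=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix},\qquad\eta(A)=\E\cY A\cY,\qquad M=\diag(-I_p,S).
\]
We regard $\eta$ as a deterministic linear map, which may also be applied to random matrices. By \eqref{eta} and \eqref{stab}, $\E YSY'=\int sF=I$. Hence $\eta(M)=\diag(I,-H)$. For $0\le t\le1$ define
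\[
B_t=I-tM\cY+t^2M\eta(M),\qquad\text{so that}\qquad B_1=\begin{pmatrix}0&Y\\-SY'&T\end{pmatrix}.
\]

\emph{Step 1: a contraction.} The map $\cT(A)=\eta(MAM)$ is completely positive and exchanges the two diagonal blocks. A product of banded Toeplitz matrices agrees with the Toeplitz matrix of the product symbol outside a bounded number of entries. Therefore \eqref{eta} and \eqref{stab} give
\[
\cT^2(\diag(D,0))=\diag\Big(c_n\int s^2\frac{\tr(FD)}pF+O(1/n),\ 0\Big)\le\frac{1+\lambda_0}2\diag(D,0).
\]
Since $I/C\le D\le CI$ and $\cT(\diag(0,I))\le C\diag(I,0)$, there is a constant $\lambda_1<1$ with
\begin{equation}\label{geo}
\|\cT^j(I)\|\le C\lambda_1^j\qquad(j\ge0).
\end{equation}

\emph{Step 2: invertibility.} Write $\cY=\sum_ig_i\cY_i$ with deterministic symmetric $\cY_i$. Realize the semicircular family as $\mathsf s_i=\ell_i+\ell_i^*$, with creation operators that satisfy $\ell_i^*\ell_j=\delta_{ij}$. For $\cL=\sum_i\cY_i\otimes\ell_i$ we have $\cL^*A\cL=\eta(A)$. The free model of $B_t$ therefore factorizes:
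\[
I-tM(\cL+\cL^*)+t^2M\eta(M)=(I-tM\cL^*)(I-tM\cL).
\]
Moreover, $\|(M\cL)^j\|^2=\|\cT^j(I)\|$, and $(M\cL^*)^j$ is the adjoint of $\cL(M\cL)^{j-1}M$. By \eqref{geo}, both factors have inverses of norm at most $C$.

Apply \eqref{bbvh} to $Z=\left(\begin{smallmatrix}0&B_t\\B_t'&0\end{smallmatrix}\right)$, for which $\sigma_Z\le C$ and $v_Z\le Cn^{-1/2}$, with $x$ a small multiple of $\sqrt n$. For each $t$, the singular values of $B_t$ then lie in $[1/C,C]$ with probability at least $1-e^{-n/C}$. The constants do not depend on $t$.

\emph{Step 3: the mean of the inverse.} Choose a window that contains this interval in its interior, and put $G=B_t^\flat M$ and $\Delta_t=\E G-M$. On the event of Step 2, $B_tG=M$ and $\partial G/\partial g_i=tG\cY_iG$. Gaussian integration by parts gives $\E[\cY G]=t\E[\eta(G)G]+O(e^{-n/C})$. Hence
\[
\Delta_t=t^2M\,\E[\eta(G-M)G]+O(e^{-n/C}).
\]
The normalized traces in \eqref{eta}, evaluated at the blocks of $G$, are $C$-Lipschitz functions of $Y$. Thus $\E\|\eta(G-\E G)\|\le Cn^{-1/2}$, and
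\[
\Delta_t-t^2M\eta(\Delta_t)M=O\big(\|\Delta_t\|^2+n^{-1/2}\big).
\]
The $j$-th power of the completely positive map $A\mapsto M\eta(A)M$ attains its norm at $I$, where it equals $M\cT^{j-1}(\eta(I))M$. By \eqref{geo}, the linear map on the left has a bounded inverse, so $\|\Delta_t\|\le C(\|\Delta_t\|^2+n^{-1/2})$. As $\Delta_0=0$ and $\Delta_t$ is continuous in $t$, we conclude that $\|\Delta_1\|\le Cn^{-1/2}$.

\emph{Step 4: the unknown mean.} Let $G_{22}$ be the lower right block of $G$ at $t=1$. Step 3 and the Poincar\'e inequality give
\[
\langle J_j,G_{22}\rangle=s_j+O_P(n^{-1/2})\quad(|j|\le m),\qquad\iota'G_{22}\iota=s(0)+O_P(n^{-1/2}).
\]
The matrix $\tilde B(\vartheta_0)$ is $B_1$ bordered by one row and one column, and the Schur complement is $\iota'G_{22}\iota$. Since $|s(0)|\ge1/C$, the first claim follows. In addition,
\[
\Pi=G_{22}-\frac{G_{22}\iota\iota'G_{22}}{\iota'G_{22}\iota}.
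\]
The correction has rank one and bounded norm. Uniformly in $f\in\cH$, we obtain $\tr(\Pi\Omega_f)/n=\sum_js_jf_j+O_P(n^{-1/2})=1+O_P(n^{-1/2})$.
\end{pf}

\begin{pf}{Theorem \ref{th2}}
On the event of Lemma \ref{lemE}, $\tilde Y$ has a right inverse of bounded norm. Hence, with probability tending to one, its singular values lie between positive constants and $\|\Lambda(\vartheta_0)^{-1}\|\le C$. Rounding $\vartheta_0$ to the grid changes $\Lambda^{-1}$ and $e$ by $O(1/n)$. If $C_0$ is large enough, a feasible point therefore exists with probability tending to one, and
\begin{equation}\label{ehat}
e(\hat\vartheta)=O_P(n^{-1/2}).
\end{equation}
On the same event, \eqref{solve} shows that the singular values of $\tilde B(\hat\vartheta)$ lie in a fixed compact subinterval of $(0,\infty)$. Choose a window that contains this interval in its interior.

Let $u=\psi^{-1/2}\Sigma^{-1/2}\bi$, which is a unit vector. Define $x\in\mathbb R^p$, $x_0\in\mathbb R$ and $v\in\mathbb R^n$, as functions of $(Y,\vartheta)$, by $(x;x_0;v)=\tilde B(\vartheta)^\flat(u;0;0)$. Since $\tilde Y^+(u;0)=\sqrt{n/\psi}\,z$, formula \eqref{solve} gives
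\begin{equation}\label{ux}
u'x=\hat\psi/\psi\qquad\text{at }\vartheta=\hat\vartheta .
\end{equation}

Write $Y=\sum_ig_iY_i$ with deterministic $Y_i$, and define the Gaussian divergence
\[
\mathcal Z(\vartheta)=\sum_i\Big(g_i\phi_i-\frac{\partial\phi_i}{\partial g_i}\Big),\qquad\phi_i=u'Y_iv .
\]
For fixed $\vartheta$, two integrations by parts give the standard bound $\E\mathcal Z^2\le\E|\phi|^2+\E|\nabla_g\phi|^2$. The linear map $v\mapsto\phi$ has norm at most $Cn^{-1/2}$. The vector $v$ is bounded. Its Jacobian with respect to $g$ has operator norm at most $Cn^{-1/2}$ and rank at most $n$, so its Frobenius norm is bounded. Therefore $\E\mathcal Z(\vartheta)^2\le C/n$.

The same argument applies to every partial derivative of $\mathcal Z$ in $\vartheta$ of fixed order, with the bounds on $v$ and its Jacobian multiplied by a power of $1+\|Y\|$. Sobolev's inequality on the cube $\Theta$, whose dimension is fixed, yields
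\begin{equation}\label{sup}
\E\sup_{\vartheta\in\Theta}\mathcal Z(\vartheta)^2\le C/n .
\end{equation}

We now evaluate $\mathcal Z$ at a point where the singular values of $\tilde B$ are inside the window. There $Yv=u$, so $\sum_ig_i\phi_i=1$. Differentiating $\tilde B(x;x_0;v)=(u;0;0)$ with $\vartheta$ held fixed gives
\[
\frac{\partial v}{\partial g_i}=\Pi Y_i'x-AY_iv ,
\]
where $A$ is the lower left $n\times p$ block of $\tilde B^{-1}$. By \eqref{eta},
\[
\mathcal Z(\vartheta)=1-u'\Big(\sum_j\langle J_j,\Pi\rangle\Gamma_j\Big)x+O(1/n).
\]
The matrix in parentheses is symmetric because $\Pi$ is. Its quadratic form at a unit vector equals $\tr(\Pi\Omega_f)/n$ for some $f\in\cH$. It therefore differs from $I$ by at most $e(\vartheta)$ in norm. Taking $\vartheta=\hat\vartheta$ and using \eqref{ehat}, \eqref{ux} and \eqref{sup}, we obtain $\hat\psi/\psi=1+O_P(n^{-1/2})$.

The scalar series $b'X_t$ is Gaussian and $m$-dependent, so $b'\hat\Sigma b/b'\Sigma b=1+O_P(n^{-1/2})$. Truncation at zero can only move the estimator towards $R_b\ge0$. Finally, $a_n(R)$ is a Lipschitz function of $\log(1+R)$ on $R\ge0$, uniformly in large $n$.
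\end{pf}

\begin{pf}{Theorem \ref{th3}}
Choose a $(p-1)\times p$ matrix $A$ with $A\bi=0$ and $A\Sigma A'=I$. Put $x_t=AX_t$, $y_t=r'X_t/\sqrt{r'\Sigma r}$ and $\beta=\mathrm{Cov}(x_t,y_t)$. Minimizing the variance over zero-cost additions to $r$ shows that $|\beta|^2=R_r/(1+R_r)$.

Let $\hat V$ be the sample covariance matrix of $x_t$ in the first block, and let $\hat\beta$ be the sample covariance of $x_t$ and $y_t$ in the second. The matrix in parentheses in the definition of $\hat w$ equals $A'\hat V^{-1}A$. Hence $\hat w'X_t$ is a positive multiple of $\hat\beta'\hat V^{-1}x_t$. The three blocks are independent. Given the first two, the population correlation in the third is
\[
\varrho=\hat\beta'\hat V^{-1}\beta\big/|\hat V^{-1}\hat\beta| .
\]

Under $H_0$ we have $\varrho=0$. The standardized pair of series is Gaussian and $m$-dependent, and its finitely many autocovariances range over a compact set. Along any sequence on which they converge, the central limit theorem for $m$-dependent arrays shows that $\sqrt{n_3}\hat\varrho$ has a centred normal limit, possibly degenerate. In terms of the limiting spectra and cross-spectrum, its variance is
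\[
\int(f_{11}f_{22}+\mathrm{Re}\,f_{12}^2)\le2\int f_{11}f_{22}\le2(m+1).
\]
This proves the bound on the size.

For the power, we first show that the eigenvalues of $\Sigma^{-1/2}\hat\Sigma_1\Sigma^{-1/2}$, and hence those of $\hat V$, lie in $[1/C,C]$ with probability tending to one. Up to the factor $n_1/(n_1-1)$, this matrix is $Y_cY_c'$, where $Y_c$ is the standardized and centred first block divided by $\sqrt{n_1}$. The bound $\|Y_c\|\le C$ holds as before.

Fix $\epsilon>0$ with $\lim p/n_1<1-2\epsilon$. Every $f\in\cH$ has finitely many zeros. By Szeg\H{o}'s eigenvalue distribution theorem and the compactness of $\cH$, there is $\epsilon'>0$ such that the $n_1\times n_1$ matrix $\Omega_f$ has at least $(1-\epsilon)n_1+1$ eigenvalues above $\epsilon'$, for all $f\in\cH$ and large $n$. Centring removes at most one of them. For every unit vector $a$ and small $t>0$, it follows that
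\[
P(|Y_c'a|\le2t)\le(Ct)^{(1-\epsilon)n_1}.
\]
A $(t/C)$-net of the unit sphere has at most $(3C/t)^p$ points. For a small fixed $t$, a union bound shows that the smallest singular value of $Y_c$ is at least $t$ with probability tending to one.

By $m$-dependence, $\E\{a'(\hat\beta-\beta)\}^2\le C|a|^2/n$ for every $a$. Since $\hat\beta$ and $\hat V$ are independent,
\[
\hat\beta'\hat V^{-1}\beta\ge|\beta|^2/C-O_P(|\beta|n^{-1/2}),\qquad|\hat V^{-1}\hat\beta|=O_P(1).
\]
If $R_r\ge\epsilon_n$, then $\sqrt n|\beta|^2\to\infty$, and so $\sqrt n\varrho\to\infty$ in probability. As $\hat\varrho=\varrho+O_P(n^{-1/2})$, the power tends to one uniformly.
\end{pf}

\end{document}
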